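# Regularity and error estimates for elliptic control problems with robust and risk averse state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed control problem in dimensions 2 and 3 in which one control acts on a whole family of uniformly elliptic equations. A convex risk measure of the states must stay below a given bound at every point. We prove that the optimal control lies in $H^1_0(\Omega)\cap L^\infty(\Omega)$ and every Lagrange multiplier in $H^{-1}(\Omega)$, with estimates independent of the set of scenarios, its law and the risk measure. For worst case and almost sure constraints this holds with bounded measurable coefficients, if the bound is constant or satisfies a one-sided differential inequality. For general convex risk measures it holds with $C^{1,\theta}$ leading coefficients, Hölder continuous lower order data and a $W^{2,\infty}$ bound. In the second case, linear finite elements on quasi-uniform meshes of a convex polytope give the order $h|\log h|^{1/2}$ for the control. The optimal control can be unbounded under a constraint on the mean with Hölder coefficients, and under two-sided worst case constraints with measurable coefficients in dimension 3.

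**Mathematics Subject Classification.** 49K20, 49K45, 49N60, 65N15, 65N30.

**Keywords and phrases.** State constraints, random coefficients, robust control, risk measures, Green's functions, error estimates.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, have boundary $\Gamma$. We consider the problem

$$(\mathrm P)\qquad \min_{u\in U_{\rm ad}}\ J(u)=\frac12\,\mathbb E\,\|y_{\omega,u}-y_{d,\omega}\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2,$$

$$U_{\rm ad}=\{u\in L^2(\Omega):\ \mathcal R[y_{\cdot,u}(x)]\le b(x)\ \text{ for all }x\in\Omega\}.$$

For each scenario $\omega$ in a set $\Xi$, the state $y_{\omega,u}$ solves

$$A_\omega y=u+f_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

The control is chosen before the elliptic operator $A_\omega$ is known, and $\mathcal R$ is a convex risk measure in the sense of [7]. The supremum over $\Xi$ gives a robust constraint and the essential supremum an almost sure one. The expectation, the conditional value at risk, the entropic risk and the largest expectation over a set of laws are also covered.

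With a single scenario, (P) is the classical state-constrained problem. Its multiplier is a measure, which gives only $\bar u\in W_0^{1,s}(\Omega)$, $s<n/(n-1)$, for the optimal control [3]. Casas, Mateos and Vexler [4], building on Pieper and Vexler [19], showed that in fact $\bar u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and that the multiplier is in $H^{-1}(\Omega)$. This raised the finite element order in dimension 3 from $h^{1/2-\varepsilon}$, due to Deckelnick and Hinze [6], to $h|\log h|$. The factor $|\log h|^{1/2}$ appears in the deterministic analysis of Brenner, Gedicke and Sung [1]. For the Laplacian, the regularity is related to the work of Frehse [8] and of Caffarelli and Friedman [2] on the biharmonic obstacle problem.

Under uncertainty, multipliers and optimality systems for almost sure constraints were obtained in [9–12]. As far as we know, the regularity theorem and the first order error estimate have had no counterpart when the operator itself is uncertain. We prove both, with constants that depend on the scenarios only through uniform bounds on the data. In particular, the constants do not grow with the number of random parameters, the size of a sample or the degree of risk aversion. The hypotheses, summarized in the abstract, are Assumptions 2.1–2.3 and, for finite elements, Assumption 5.1.

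From [4] we take the strategy of bounding the potential of the multiplier on its own support. It cannot be applied scenario by scenario, because each scenario may touch the bound at just one point (Remark 3.5). Three new difficulties arise.

- The adjoint variable mixes Green's functions of different operators, and no elliptic equation is available for it. We obtain its $H^1$ bound from an estimate for products of gradients of two unrelated Green's functions (Lemma 3.2).
- The maximum principle argument of [4] does not apply to $\mathcal R[y_{\cdot,u}]$, even for the expectation. We replace it by the fact that, for $n\le3$, the composition of any two Green operators with smooth coefficients has a concave leading singularity (Lemma 3.4).
- The relevant scenario changes from point to point. We must therefore integrate the supremum over all scenarios of the finite element error against the multiplier (Lemma 5.3).

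Section 2 contains the assumptions and the optimality system, and Section 3 the regularity theorem. Section 4 treats risk averse costs, semilinear equations and box constraints. There we also show that the theorem of [4] on box constraints fails with three scenarios. The error estimates are in Section 5.

## 2. Assumptions and preliminary results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$.

**Assumption 2.1.** $\Omega$ is a bounded Lipschitz domain, $(\Xi,\mathcal F,\mathbb P)$ is a probability space, $\nu>0$, and $b\in C(\bar\Omega)$ is positive on $\Gamma$. The operators are
$$A_\omega y=-\operatorname{div}(a_\omega\nabla y)+a^0_\omega y,$$
where the matrices $a_\omega$ need not be symmetric. All data are jointly measurable in $(\omega,x)$. There are $\lambda,M>0$ such that, for every $\omega$ and $\zeta\in\mathbb R^n$,
$$a_\omega\zeta\cdot\zeta\ge\lambda|\zeta|^2,\quad |a_\omega|\le M,\quad 0\le a_\omega^0\le M,\quad |f_\omega|\le M,\quad \|y_{d,\omega}\|\le M.$$

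**Assumption 2.2.** $\mathcal R$ is a real, convex, nondecreasing functional on the bounded measurable functions on $\Xi$. It satisfies $\mathcal R[0]=0$ and $\mathcal R[Y+t]=\mathcal R[Y]+t$ for $t\in\mathbb R$.

**Assumption 2.3.** One of the following holds.

- **(W)** $\mathcal R$ is the supremum or the essential supremum, $b\in H^1_{\rm loc}(\Omega)$, and $A_\omega b\ge-M$ in the sense of distributions for every $\omega$.
- **(R)** $b\in W^{2,\infty}_{\rm loc}(\Omega)$ and, for some $\theta\in(0,1)$ and every $\omega$,
$$\|a_\omega\|_{C^{1,\theta}(\bar\Omega)}+\|a_\omega^0\|_{C^\theta(\bar\Omega)}+\|f_\omega\|_{C^\theta(\bar\Omega)}\le M.$$

A positive constant satisfies the conditions on $b$ in both cases. We call a quantity *uniform* if it depends only on $\Omega,\lambda,M,\nu,b,\theta$ and on the subsets of $\Omega$ named in the statement. The letters $c,C$ denote uniform positive constants.

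Let $S_\omega$ be the inverse of $A_\omega$ with zero boundary values, and $S_\omega^*$ its adjoint. By the De Giorgi–Nash theory [13, Chap. 8], there is a uniform $\alpha>0$ with
$$\|S_\omega v\|_{H_0^1(\Omega)}+\|S_\omega v\|_{C^\alpha(\bar\Omega)}\le C\|v\|, \tag{2.1}$$
and likewise for $S^*_\omega$. We decrease $\alpha$ when necessary. Galerkin approximation shows that $S_\omega v$ is measurable in $\omega$. Assumption 2.2 implies
$$\mathcal R[Y]+\inf Z\le\mathcal R[Y+Z]\le\mathcal R[Y]+\sup Z. \tag{2.2}$$
Hence $G(u)(x)=\mathcal R[y_{\cdot,u}(x)]$ defines a convex Lipschitz map $G:L^2(\Omega)\to C(\bar\Omega)$. The gradient of $J$ is $\nu u+\varphi_u$, where $\varphi_u=\mathbb E\,S_\omega^*(y_{\omega,u}-y_{d,\omega})$.

Green's function is defined by $(S_\omega v)(\xi)=(g_\omega(\xi,\cdot),v)$. It is nonnegative, belongs to $W_0^{1,s}(\Omega)$ for $s<n/(n-1)$, is continuous in $\b, \Omega\setminus\{\xi\}$ up to $\Gamma$, and solves $A_\omega^*g=\delta_\xi$; see [21]. For $0<r\le D=\operatorname{diam}\Omega$ we put
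$$N(r)=\frac1r\ \ (n=3),\qquad N(r)=\log\frac{eD}{r}\ \ (n=2),\qquad U^\mu(x)=\int N(|x-\xi|)\,d\mu(\xi).$$
Note that $N\ge c$ and $N(r/2)\le2N(r)$.

**Lemma 2.4.** *Let $K\subset\Omega$ be compact. There are uniform $r_0,C_1,c>0$ such that $g=g_\omega(\xi,\cdot)$ satisfies, for all $\omega$ and $\xi\in K$,*
$$g(x)\le C_1N(|x-\xi|)\ \text{ in }\Omega,\qquad g(x)\ge cN(|x-\xi|)\ \text{ in }B_{r_0}(\xi), \tag{2.3}$$
$$\min\{g,t\}\in H_0^1(\Omega),\qquad \lambda\|\nabla\min\{g,t\}\|^2\le t\quad\forall t>0. \tag{2.4}$$

*Proof.* Estimate (2.4) is obtained in the proof of [4, Lem. 3.3]. The bounds (2.3) are classical [17, 21]. We recall the argument to show that they are uniform.

Let $r\le\operatorname{dist}(K,\Gamma)/4$ and let $m$ be the minimum of $g$ on $\partial B_r(\xi)$. Harnack's inequality and the maximum principle give $g\le Cm$ outside $B_r(\xi)$. The capacity of $\partial B_r(\xi)$ in $\Omega$ is at least $c/N(r)$, so (2.4) with $t=m$ yields $m\le CN(r)$. This proves the upper bound.

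Now take a Lipschitz function $\eta$ with compact support in $\Omega$, equal to 1 on $B_r(\xi)$, with $\|\nabla\eta\|^2\le C/N(r)$. Testing the equation of $g$ with $\eta$ and using (2.4), we get $1\le C\|\nabla\eta\|(m^{1/2}+\|g\|)$. Thus $N(r)\le C(m+1)$, which is the lower bound for small $r$. □

For a measure $\mu\ge0$ supported in $K$, let $\mathcal P(\mu)$ be the closure in $L^2(\Omega)$ of the convex set of finite sums
$$\sum_j\int g_{\omega_j}(\xi,\cdot)\,d\mu_j(\xi),\qquad \omega_j\in\Xi,\quad\mu_j\ge0,\quad\sum_j\mu_j=\mu. \tag{2.5}$$
By (2.3), every $\psi\in\mathcal P(\mu)$ satisfies
$$0\le\psi\le CU^\mu,\qquad \psi\ge cU^\mu-C\mu(\Omega)\qquad\text{a.e. in }\Omega. \tag{2.6}$$

A *Lagrange multiplier* for $\bar u\in U_{\rm ad}$ is a finite measure $\bar\mu\ge0$, supported in the active set $\{G(\bar u)=b\}$, such that $\bar u$ minimizes $J(u)+\int G(u)\,d\bar\mu$ over $L^2(\Omega)$. We set $\beta=\frac12\min_\Gamma b$.

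**Theorem 2.5.** *Under Assumptions 2.1 and 2.2, problem (P) has a unique solution $\bar u$, and a Lagrange multiplier exists. For every multiplier $\bar\mu$ there is $\psi\in\mathcal P(\bar\mu)$ with*
$$\nu\bar u+\varphi_{\bar u}+\psi=0. \tag{2.7}$$
*Moreover, $G(\bar u)\le b-\beta$ outside a uniform compact set $K\subset\Omega$, and*
$$\|\bar u\|+\bar\mu(\Omega)+\|\varphi_{\bar u}\|_{H_0^1(\Omega)}+\|\varphi_{\bar u}\|_{C^\alpha(\bar\Omega)}\le C. \tag{2.8}$$

*Proof.* The constant control $u_0=-M-t$ gives $y_{\omega,u_0}\le-tS_\omega1\le0$. By (2.3), $S_\omega1\ge c$ on the compact set $\{b\le\beta\}$. So for a uniform $t$ we have the Slater condition
$$G(u_0)\le b-\beta\quad\text{in }\bar\Omega. \tag{2.9}$$
Existence and uniqueness of $\bar u$ follow from the strong convexity of $J$. A multiplier exists by the Lagrange theorem for convex programs [18, Sect. 8.3].

Comparison with $u_0$ gives $J(\bar u)+\beta\bar\mu(\Omega)\le J(u_0)$. With (2.1), this proves (2.8). It also gives $|G(\bar u)(x)|\le C\operatorname{dist}(x,\Gamma)^\alpha$, which provides $K$.

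The function $\psi=-\nu\bar u-\varphi_{\bar u}$ is a subgradient of $u\mapsto\int G(u)\,d\bar\mu$. By (2.2), any such subgradient satisfies
$$(\psi,v)\le\int\sup_\omega S_\omega v\ d\bar\mu\qquad\forall v\in L^2(\Omega).$$
The functions $S_\omega v$ are equicontinuous. Split $K$ into finitely many small Borel sets and choose an almost maximizing scenario on each. This shows that the right hand side equals $\sup_{p\in\mathcal P(\bar\mu)}(p,v)$. The Hahn–Banach theorem gives $\psi\in\mathcal P(\bar\mu)$. □

From now on $K$ is the set of Theorem 2.5, and $\bar y_\omega=y_{\omega,\bar u}$.

## 3. Regularity of the optimal control and the Lagrange multiplier

Our main result is the following.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the optimal control and every Lagrange multiplier satisfy*
$$\|\bar u\|_{L^\infty(\Omega)}+\|\bar u\|_{H_0^1(\Omega)}+\sup_\Omega U^{\bar\mu}+\|\bar\mu\|_{H^{-1}(\Omega)}\le C.$$
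*In case (R), we also have $\sup_\omega\|\bar y_\omega\|_{W^{2,\infty}(\Omega')}\le C$ for every open set $\Omega'\Subset\Omega$.*

The proof uses three lemmas. The first needs only Assumption 2.1.

**Lemma 3.2.** *For all $\omega,\omega'\in\Xi$ and distinct $\xi,\xi'\in K$,*
$$\int_\Omega|\nabla_x g_\omega(\xi,x)|\,|\nabla_x g_{\omega'}(\xi',x)|\,dx\le CN(|\xi-\xi'|). \tag{3.1}$$
*Consequently, if $\mu\ge0$ is supported in $K$ and $\int U^\mu d\mu<\infty$, every $\psi\in\mathcal P(\mu)$ belongs to $H_0^1(\Omega)$ and $\|\nabla\psi\|^2\le C\int U^\mu d\mu$.*

*Proof.* Call the two functions $g,g'$ and let $d=|\xi-\xi'|$. By (2.3) and (2.4),
$$\|\nabla g\|^2_{L^2(\Omega\setminus B_r(\xi))}\le CN(r), \tag{3.2}$$
and likewise for $g'$. Let $\rho=\kappa d$, with a uniform $\kappa\le1/4$ such that the balls of radius $2\rho$ about $\xi$ and $\xi'$ lie in $\Omega$. By (3.2), the complement of $B_\rho(\xi)\cup B_\rho(\xi')$ contributes at most $CN(d)$ to (3.1).

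In $B_{2\rho}(\xi)$ we have $|\operatorname{div}(a_{\omega'}^T\nabla g')|=a^0_{\omega'}g'\le CN(d)$. De Giorgi's oscillation estimate and the Poincaré and Caccioppoli inequalities give, for $r\le\rho$,
$$\begin{aligned}\|\nabla g'\|_{L^2(B_r(\xi))}&\le C(r/\rho)^{\frac{n-2}2+\alpha}\big(\|\nabla g'\|_{L^2(B_{2\rho}(\xi))}+\rho^{1+n/2}N(d)\big)\\&\le C(r/\rho)^{\frac{n-2}2+\alpha}N(d)^{1/2}.\end{aligned}$$
For $r_j=2^{-j}\rho$ we have $N(r_{j+1})\le C2^{j(n-2)}(1+j)N(d)$. Together with (3.2), this shows that the annulus $r_{j+1}<|x-\xi|<r_j$ contributes at most $C(1+j)^{1/2}2^{-j\alpha}N(d)$. We sum over $j\ge0$ and treat $B_\rho(\xi')$ in the same way. This proves (3.1).

A sum of the form (2.5) belongs to $W_0^{1,s}(\Omega)$. Squaring its gradient and using Fubini's theorem and (3.1), we obtain the stated bound. It passes to $\mathcal P(\mu)$ by weak compactness. □

The second lemma is a quantitative form of the maximum principle argument of [4]. It does not require any scenario to touch the bound.

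**Lemma 3.3.** *Assume (W). There is a uniform $\kappa\in(0,1)$ with the following property. Let $u\in U_{\rm ad}$, $G(u)(x_0)=b(x_0)$, $R\le1$ and $\bar B_R(x_0)\subset\Omega$. If $-\nu u\ge p-q$ in $B_R(x_0)$, where $0\le p\in L^2(\Omega)$ and $q\ge0$ is a constant, then*
$$\int_{B_{\kappa R}(x_0)}p\,dx\le C(1+q)R^n.$$

*Proof.* Given $\varepsilon>0$, there is $\omega$ such that $w=b-y_{\omega,u}$ is nonnegative in $\Omega$ and $w(x_0)<\varepsilon$. For the essential supremum, this uses that $y_{\omega,u}\le b$ holds almost surely on a countable dense set, hence everywhere.

In $B_R(x_0)$ we have $A_\omega w\ge(p-q)/\nu-2M$. Let $g_R$ be Green's function of $A_\omega$ for this ball, with pole $x_0$. The weak maximum principle gives
$$\varepsilon>w(x_0)\ge\int_{B_R(x_0)}g_R\Big(\frac{p-q}{\nu}-2M\Big)dx.$$
Rescaling to the unit ball and applying Lemma 2.4 there, we find $\int g_R\le CR^2$ and $g_R\ge cR^{2-n}$ on $B_{\kappa R}(x_0)$. These constants do not depend on $\omega$, so we may let $\varepsilon\to0$. □

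The third lemma replaces the maximum principle for a general risk measure. When $A_\omega=A_{\omega'}=-\Delta$, it reduces to the property of the biharmonic fundamental solution used in [2, 8].

**Lemma 3.4.** *Assume (R) and let $K\subset\Omega'\Subset\Omega$. For all $\omega,\omega'\in\Xi$ and $\xi\in K$, the function $\Psi=S_\omega g_{\omega'}(\xi,\cdot)$ satisfies, in $\Omega'\setminus\{\xi\}$,*
$$|D^2\Psi(x)|\le CN(|x-\xi|),\qquad-\Delta\Psi(x)\ge cN(|x-\xi|)-C. \tag{3.3}$$

*Proof.* We may take $\xi=0$.

*Step 1. Constant coefficients.* For a symmetric positive definite matrix $B$, put $z=B^{-1/2}x$ and $d_B=(\det B)^{-1/2}$, and define
$$E_B=\frac{d_B}{4\pi|z|},\quad F_B=-\frac{d_B|z|}{8\pi}\qquad(n=3),$$
$$E_B=-\frac{d_B}{2\pi}\log|z|,\quad F_B=\frac{d_B}{8\pi}|z|^2(\log|z|-1)\qquad(n=2).$$
Then $-B:D^2E_B=\delta_0$ and $-B:D^2F_B=E_B$. Direct computation gives
$$-D^2F_B=\frac{d_B}{8\pi|z|}B^{-1/2}\Big(I-\frac{z\otimes z}{|z|^2}\Big)B^{-1/2}\qquad(n=3),$$
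$$-D^2F_B=\frac{d_B}{4\pi}\log\frac1{|x|}\,B^{-1}+O(1)\qquad(n=2).$$
Thus $F_B$ satisfies (3.3), uniformly for $\lambda I\le B\le MI$.

Let $B,B'$ be the symmetric parts of $a_\omega(0)$ and $a_{\omega'}(0)$, and set
$$F=\int_0^1F_{tB+(1-t)B'}\,dt.$$
This function also satisfies (3.3). By Feynman's identity $\int_0^1(tp+(1-t)p')^{-2}dt=(pp')^{-1}$, its Fourier transform equals $(B\zeta\cdot\zeta)^{-1}(B'\zeta\cdot\zeta)^{-1}$ for $\zeta\ne0$. Hence $E_{B'}+B:D^2F$ is a polynomial. It grows at most logarithmically, so it is a constant $k_0$. Evaluation at $|x|=1$ gives $|k_0|\le C$.

*Step 2. The equation of the remainder.* Take $\chi\in C_c^\infty(\Omega)$ equal to 1 near $\bar\Omega'$. Since the leading coefficients are Lipschitz,
$$A_{\omega'}^*(\chi E_{B'})=\delta_0-k_1,\qquad|k_1|\le C|x|^{1-n}.$$
In particular $k_1$ is bounded in $L^{6/5}(\Omega)\subset H^{-1}(\Omega)$. Testing with $S_{\omega'}v$, $v\in C_c^\infty(\Omega)$, shows that
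$$\rho:=g_{\omega'}(0,\cdot)-\chi E_{B'}=S^*_{\omega'}k_1.$$
The remainder $Q=\Psi-\chi F\in H_0^1(\Omega)$ solves $A_\omega Q=\rho+k_2$, where $|k_2|\le C$ and, near $\bar\Omega'$,
$$k_2=k_0+(a_\omega-a_\omega(0)):D^2F+(\operatorname{div}a_\omega)\cdot\nabla F-a_\omega^0F.$$
By Young's inequality, it is enough to prove that $|D^2Q|\le CN(|x|)^{1/2}$ in $\Omega'$.

*Step 3. The case $n=2$.* Since $6/5>n/2$, the function $\rho$ is bounded in a Hölder space. So is $k_2$ near $\bar\Omega'$, because $(a_\omega-a_\omega(0)):D^2F$ and $\nabla F$ have gradients bounded by $CN(|x|)$. Schauder's interior estimate gives $|D^2Q|\le C$.

*Step 4. The case $n=3$.* Now $\rho$ is bounded in $H_0^1(\Omega)\subset L^6(\Omega)$. Near $\bar\Omega'$, the function $Q$ is therefore bounded in $W^{2,6}$, hence in $C^{1,1/2}$. Fix $x\in\Omega'\setminus\{0\}$, put $r=\kappa|x|$ with a small uniform $\kappa$, and write
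$$|v|_*=\sup_{B_r(x)}|v|+r^\alpha[v]_{C^\alpha(B_r(x))}.$$
The local De Giorgi estimate gives
$$|\rho|_*\le C\Big(r^{-1/2}\|\rho\|_{L^6(\Omega)}+r^2\sup_{B_{2r}(x)}|k_1|\Big)\le Cr^{-1/2}.$$
Also $|k_2|_*\le C$, since $F$ is homogeneous of degree one.

Let $\ell$ be the first order Taylor polynomial of $Q$ at $x$. Then $|Q-\ell|\le Cr^{3/2}$ in $B_r(x)$, and
$$|a_\omega:D^2(Q-\ell)|_*=|\rho+k_2+(\operatorname{div}a_\omega)\cdot\nabla Q-a^0_\omega Q|_*\le Cr^{-1/2}.$$
Schauder's estimate in $B_r(x)$ yields $|D^2Q(x)|\le Cr^{-1/2}$. □

*Proof of Theorem 3.1.* We first show that
$$U^{\bar\mu}(x_0)\le C\qquad\forall x_0\in\operatorname{supp}\bar\mu. \tag{3.4}$$

*Case (W).* By (2.7) and (2.8), Lemma 3.3 applies with $p=\psi$ and $q=C$. By (2.6), the means of $U^{\bar\mu}$ over small balls centered at $x_0$ are at most $C$. Since $U^{\bar\mu}$ is lower semicontinuous, (3.4) follows.

*Case (R).* Fix $\Omega'$ as in Lemma 3.4. The operator $S_\omega:L^2(\Omega)\to H^2(\Omega')$ is continuous. We can therefore integrate (3.3) for sums of the form (2.5) and pass to the limit. This gives
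$$|D^2S_\omega\psi|\le CU^{\bar\mu},\qquad-\Delta S_\omega\psi\ge cU^{\bar\mu}-C\qquad\text{a.e. in }\Omega'. \tag{3.5}$$
We have $\bar y_\omega=S_\omega(f_\omega-\varphi_{\bar u}/\nu)-S_\omega\psi/\nu$, and the first term is bounded in $C^2(\bar\Omega')$. Thus, for every $\omega$,
$$|D^2\bar y_\omega|\le C(1+U^{\bar\mu}),\qquad\Delta\bar y_\omega\ge cU^{\bar\mu}-C\qquad\text{a.e. in }\Omega'. \tag{3.6}$$

Let $M_r$ denote the mean over $\partial B_r(x_0)$. Let $k_r\ge0$ be Green's function of $-\Delta$ in $B_r(x_0)$ with pole $x_0$, so that $\int k_r=r^2/(2n)$. For small $r$,
$$M_r\bar y_\omega=\bar y_\omega(x_0)+\int k_r\Delta\bar y_\omega\,dx\ge\bar y_\omega(x_0)+\int k_r(cU^{\bar\mu}-C)\,dx.$$
The last integral does not depend on $\omega$. Applying $\mathcal R$, we find
$$b(x_0)+\int k_r(cU^{\bar\mu}-C)\,dx\le\mathcal R[M_r\bar y_\cdot]\le M_rG(\bar u)\le M_rb\le b(x_0)+Cr^2.$$
The second inequality is Jensen's. It holds for Riemann sums by convexity, and these converge uniformly in $\omega$ by (2.1). We divide by $r^2$, let $r\to0$ and use lower semicontinuity again. This proves (3.4).

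*Conclusion.* We use a classical nearest point argument from potential theory [15, Chap. I]. Given $x\in\Omega$, let $x_0$ be a nearest point of $\operatorname{supp}\bar\mu$. Then $|x_0-\xi|\le2|x-\xi|$ for $\xi\in\operatorname{supp}\bar\mu$, so $U^{\bar\mu}(x)\le2U^{\bar\mu}(x_0)\le C$.

Now (2.6) and Lemma 3.2 bound $\psi$ in $L^\infty(\Omega)\cap H_0^1(\Omega)$, and (2.7) gives the estimates for $\bar u$. For any fixed $\omega$, Lemma 3.2 also bounds $p=\int g_\omega(\xi,\cdot)\,d\bar\mu(\xi)$ in $H_0^1(\Omega)$. Hence $\bar\mu=A_\omega^*p$ is bounded in $H^{-1}(\Omega)$. The last assertion follows from (3.6). □

**Remark 3.5.** The regularity arises only after the scenarios are superposed. Start from a deterministic problem with $A=-\Delta$, state $y_u$, constant $b$ and a nonzero multiplier. Let $\Xi=\bar\Omega$, $\mathcal R=\sup$ and $q_\omega(x)=\chi(x)|x-\omega|^2$, where $0\le\chi\in C_c^\infty(\Omega)$ is positive on the active set. With $f_\omega=\Delta q_\omega$ and $y_{d,\omega}=y_d-q_\omega$ we have $y_{\omega,u}=y_u-q_\omega$, so (P) coincides with the original problem. But scenario $\omega$ can touch the bound only at $x=\omega$. Any measure on its own contact set is a multiple of a Dirac measure.

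**Remark 3.6.** For general $\mathcal R$, Hölder continuous coefficients are not enough. Let $\Omega$ be the unit disc, $\tau\in(0,1)$, $\nu=1$, $a^0_\omega=0$, $\Xi=\{+,-\}$ with equal weights, and $\mathcal R=\mathbb E$. Take a radial $0\le\chi\in C_c^\infty(B_{1/4})$ equal to 1 near 0, and put
$$v_\pm=(1\pm x_1)(1-|x|^2),\qquad\eta=\varepsilon\chi|x|^{1+\tau},\qquad z_\pm=v_\pm-\eta,$$
$$a_\pm=I+\frac{\nabla\eta\otimes\nabla z_\pm}{|\nabla z_\pm|^2},\qquad f_\pm=-\Delta v_\pm,$$
with $a_\pm=I$ outside $B_{1/4}$. Since $\nabla v_\pm\neq0$ on $\bar B_{1/4}$, these matrices are elliptic and of class $C^\tau$ for small $\varepsilon$. From $a_\pm\nabla z_\pm=\nabla v_\pm$ we get
$$G(0)=1-|x|^2-\eta\le1-c_0|x|^{1+\tau}\quad\text{for some }c_0>0.$$

Because $a_-(x)=a_+(-x)$, the functions $p=\mathbb E\,g_\omega(0,\cdot)$ and $m=\mathbb E\,S_\omega p$ are even. Since $p\in L^s(\Omega)$ for all $s<\infty$, we have $m\in C^{1,\tau}(\bar\Omega)$ by [13, Sect. 8.11]. Hence $m(x)-m(0)=O(|x|^{1+\tau})$.

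For small $t>0$, the control $\bar u=-tp$ therefore satisfies $G(\bar u)\le b:=1-tm(0)$, with equality at 0, and $b>0$. Take $y_{d,\pm}=y_{\pm,\bar u}$. Then $\bar u$ is optimal with multiplier $t\delta_0$, and it is unbounded by (2.3).

## 4. Some extensions

### 4.1. A risk averse cost

Theorem 3.1 remains true if the expectation in $J$ is replaced by any functional satisfying Assumption 2.2. In (2.7), $\varphi_{\bar u}$ becomes a subgradient $\varphi$ of the tracking term. By (2.2),
$$(\varphi,v)\le\sup_\omega\big(S_\omega^*(\bar y_\omega-y_{d,\omega}),v\big)\qquad\forall v\in L^2(\Omega).$$
So $\varphi$ lies in the closed convex hull of the functions $S_\omega^*(\bar y_\omega-y_{d,\omega})$, and (2.8) holds. Section 3 uses no other property of $\varphi_{\bar u}$.

### 4.2. Semilinear equations

**Corollary 4.1.** *Let Assumptions 2.1–2.3 hold, and replace the equation in (1.1) by $A_\omega y+d(y)=u+f_\omega$, with $d\in C^2(\mathbb R)$ nondecreasing. Then every local minimizer in $L^2(\Omega)$ belongs to $H_0^1(\Omega)\cap L^\infty(\Omega)$.*

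*Proof.* The states $\bar y_\omega$ of a local minimizer $\bar u$ are bounded in $C^\alpha(\bar\Omega)$. Consider the linear problem with the data
$$\tilde a^0_\omega=a_\omega^0+d'(\bar y_\omega),\qquad\tilde f_\omega=f_\omega-d(\bar y_\omega)+d'(\bar y_\omega)\bar y_\omega.$$
It satisfies our assumptions with other constants. Near $\bar u$, its states differ from the semilinear ones by $O(\|u-\bar u\|^2)$, uniformly in $x$ and $\omega$.

Suppose that $\bar u$ does not solve the linear problem. Mixing its solution with the Slater control, we obtain $u$ with $\tilde J(u)<\tilde J(\bar u)$ and $\tilde G(u)<b$ on $\bar\Omega$. Along $\bar u+t(u-\bar u)$, convexity gives a gain of order $t$ in both inequalities, while the linearization error is $O(t^2)$. This contradicts local optimality. So Theorem 3.1 applies to $\bar u$. □

### 4.3. Box constraints

Add to (P) the constraint $\mathcal R[-y_{\cdot,u}(x)]\le b_-(x)$, where $b_-$ satisfies the same assumptions as $b$.

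**Corollary 4.2.** *Let Assumptions 2.1–2.3 hold. Suppose that some control satisfies both constraints strictly, and that the two active sets of the solution $\bar u$ are disjoint. Then $\bar u\in H_0^1(\Omega)\cap L^\infty(\Omega)$, and both multipliers belong to $H^{-1}(\Omega)$.*

*Proof.* The proof of Theorem 2.5 gives $\nu\bar u+\varphi_{\bar u}+\psi_+-\psi_-=0$ with $\psi_\pm\in\mathcal P(\mu_\pm)$. Near the upper active set, $U^{\mu_-}$ is bounded. By (2.6) and (3.5), so are $\psi_-$ and, in case (R), the functions $D^2S_\omega\psi_-$. The proof of (3.4) is local, so it bounds $U^{\mu_+}$ on $\operatorname{supp}\mu_+$. We exchange the signs and conclude as before. □

For one scenario and $-b_-<b$, the active sets are disjoint, and we recover Theorem 3.1 of [4]. With several scenarios the active sets may meet, and then the conclusion can fail.

**Proposition 4.3.** *In the unit ball of $\mathbb R^3$ there is a problem with three scenarios, satisfying Assumption 2.1, whose optimal control under the constraints $|y_{\omega,u}|\le b$ is unbounded. The bound $b$ is constant, the sources are smooth, and a strictly feasible control exists.*

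*Proof.* Let $e>0$ be smooth on $\mathbb S^2$ and $L>1$. In the coordinates $x=\rho\,e(\vartheta)\vartheta$, consider the Dirichlet form
$$\int\big(\rho^2v_\rho^2+L|\nabla_\vartheta v|^2\big)\,d\rho\,d\vartheta.$$
The change of variables is bi-Lipschitz. So the form defines a symmetric, uniformly elliptic operator $A$ with bounded coefficients, smooth away from 0. Since $dx=e^3\rho^2d\rho\,d\vartheta$,
$$A(1/\rho)=4\pi\delta_0,\qquad A(\rho W(\vartheta))=-\frac{2W+L\Delta_\vartheta W}{e^2|x|}. \tag{4.1}$$

Put $(s_1,s_2,s_3)=(1,1,-1)$ and
$$\phi=\varepsilon\Big(\frac7{20}-\vartheta_3^2\Big),\qquad e_{1,2}=1\pm\frac{\vartheta_3}2+\frac\phi2,\qquad e_3=2.$$
Then $\sum s_ie_i=\phi$. The mean of $e_i^2\phi$ over $\mathbb S^2$ is $-\varepsilon/240+O(\varepsilon^2)$ for $i=1,2$, and $\varepsilon/15$ for $i=3$. For small $\varepsilon>0$, each $-s_ie_i^2\phi$ thus has positive mean.

Solve $2W_i+L\Delta_\vartheta W_i=-s_ie_i^2\phi$. As $L\to\infty$, $W_i$ tends uniformly to half the mean of the right hand side. Fix $L$ so that all $W_i>0$, and let $A_i,\rho_i$ correspond to $e_i$. By (4.1), $w_i=\rho_iW_i$ satisfies $A_iw_i=s_i\phi/|x|$.

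Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near 0. Choose $b>\max_i\sup_\Omega w_i$, and set
$$\bar u=-\frac{\chi\phi}{|x|}=-\sum_is_i\frac\chi{\rho_i},\qquad y_i=s_i\chi(b-w_i),\qquad f_i=A_iy_i-\bar u.$$
The $f_i$ are smooth and vanish near 0. Also $|y_i|\le b$, with equality only at 0.

Testing the equation of $S_iv$ with $\min\{\chi/\rho_i,t\}$ and letting $t\to\infty$, we find $\chi/\rho_i=4\pi g_i(0,\cdot)+S_ik_i$ with smooth $k_i$. Take $\nu=1$, equal weights and $y_{d,i}=y_i-3s_ik_i$. Then, for every admissible $u$,
$$J'(\bar u)(u-\bar u)=-4\pi\sum_is_i\big(g_i(0,\cdot),u-\bar u\big)=4\pi\sum_i\big(b-s_iy_{i,u}(0)\big)\ge0.$$
So the unbounded control $\bar u$ is optimal.

Finally, the $e_i$ are linearly independent, hence so are the $g_i(0,\cdot)$. There is thus $v$ with $s_i(S_iv)(0)<0$ for all $i$, and $\bar u+tv$ is strictly feasible for small $t>0$. □

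We do not decide here what happens when the active sets meet and either $n=2$ or the coefficients are smooth.

## 5. Numerical approximation

### 5.1. Linear finite elements

**Assumption 5.1.** $\Omega$ is a convex polygon or polyhedron, (R) holds, and $\{\mathcal T_h\}$ is a quasi-uniform family of triangulations. Uniform constants may also depend on the mesh constants.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions and $I_h$ the nodal interpolation. Let $S_\omega^h$ be the Galerkin approximation of $S_\omega$. We define $J_h$ and $G_h$ like $J$ and $G$, using the states $S_\omega^h(u+f_\omega)$. The discrete problem is
$$(\mathrm P_h)\qquad\min\{J_h(u):\ u\in Y_h,\ \ G_h(u)(x_j)\le b(x_j)\text{ at every node }x_j\}.$$
Minimizing over $L^2(\Omega)$ gives the same solution, because projection onto $Y_h$ leaves the discrete states unchanged. Set $\varepsilon_h=h|\log h|^{1/2}$.

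**Theorem 5.2.** *Under Assumptions 2.1, 2.2 and 5.1, there is a uniform $h_0>0$ such that, for $h\le h_0$, problem $(\mathrm P_h)$ has a unique solution $\bar u_h$, and*
$$\|\bar u-\bar u_h\|\le Ch|\log h|^{1/2}.$$

Only the spatial discretization is estimated here. Since $C$ is uniform, the same bound applies to every problem obtained by replacing $\Xi$ with a finite sample.

We use the standard estimates [5, 14]
$$\|S_\omega v\|_{H^2(\Omega)}+h^{-2}\|(S_\omega-S_\omega^h)v\|+h^{\frac n2-2}\|(S_\omega-S_\omega^h)v\|_{L^\infty(\Omega)}\le C\|v\|, \tag{5.1}$$
which also hold for the adjoints. The next lemma rests on the weighted norm technique; see Rannacher and Scott [20] and, in dimension 3, Leykekhman and Vexler [16]. Estimate (5.2) is of a known type. We prove it together with (5.3) to obtain uniform constants.

**Lemma 5.3.** *Let $K\subset\Omega'\Subset\Omega$, $x_0\in K$, $v\in L^2(\Omega)$, $z=S_\omega v$ and $z_h=S_\omega^hv$. For $h$ below a uniform threshold,*
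$$|(z-z_h)(x_0)|\le C\varepsilon_h^2\big(\|z\|_{W^{2,\infty}(\Omega')}+\|v\|\big), \tag{5.2}$$
$$|(z-z_h)(x_0)|\le C\varepsilon_h\Big(\int_\Omega N(|x-x_0|)\,v^2\,dx\Big)^{1/2}. \tag{5.3}$$

*Proof.* We omit $\omega$ and write $\mathfrak a$ for the bilinear form of $A$. Let $T\ni x_0$ be a cell. Choose $\delta$ supported in $T$, with $|\delta|\le Ch^{-n}$ and $(\delta,p)=p(x_0)$ for all affine $p$. Put $\gamma=S^*\delta$ and $E=\gamma-(S^h)^*\delta$. Then $\mathfrak a(w_h,E)=0$ for $w_h\in Y_h$, and
$$(z-z_h)(x_0)=z(x_0)-(\delta,z)+(E,v),\qquad(E,v)=\mathfrak a(z-I_hz,E). \tag{5.4}$$

Define $\sigma=(|x-x_0|^2+h^2)^{1/2}$ and $\|w\|_{(s)}=\|\sigma^s\nabla w\|+\|\sigma^{s-1}w\|$. With second derivatives taken cell by cell,
$$|\mathfrak a(w,w')|\le C\|w\|_{(-s)}\|w'\|_{(s)},\qquad\|w-I_hw\|_{(s)}\le Ch\|\sigma^sD^2w\|. \tag{5.5}$$

*Step 1. A weighted energy estimate.* Write $E=\eta+\zeta$, with $\eta=\gamma-I_h\gamma$ and $\zeta\in Y_h$, and let $w_h=I_h(\sigma^{2s}\zeta)$. By (5.5) and an inverse inequality, $\|\sigma^{2s}\zeta-w_h\|_{(-s)}\le C\|\sigma^{s-1}\zeta\|$. Therefore
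$$\begin{aligned}c\|\zeta\|_{(s)}^2-C\|\sigma^{s-1}\zeta\|^2&\le\mathfrak a(\sigma^{2s}\zeta,\zeta)=\mathfrak a(\sigma^{2s}\zeta-w_h,\zeta)-\mathfrak a(w_h,\eta)\\&\le C\|\zeta\|_{(s)}\big(\|\sigma^{s-1}\zeta\|+\|\eta\|_{(s)}\big).\end{aligned}$$
It follows that
$$\|E\|_{(s)}\le C\big(\|\sigma^{s-1}E\|+h\|\sigma^sD^2\gamma\|\big). \tag{5.6}$$

*Step 2. We show that $\|E\|_{(n/2)}\le C\varepsilon_h$.* Lemma 2.4 gives $|\gamma|\le CN(h)$, so $\|\gamma\|^2_{H^1(\Omega)}\le C(\delta,\gamma)\le CN(h)$. Applying the $H^2$ estimate to $h\gamma$ and to the components of $(x-x_0)\gamma$, we get $\|\sigma D^2\gamma\|\le CN(h)^{1/2}$. Since $\|E\|\le Ch^{2-n/2}$, (5.6) yields
$$\|E\|_{(1)}\le ChN(h)^{1/2}.$$
This is the claim for $n=2$.

Let $n=3$ and $w=S(\sigma E)$. Hölder's inequality, the interior $W^{2,6}$ estimate, (5.1) and Sobolev's inequality give
$$\|\sigma^{-1}D^2w\|\le C\|\sigma^{-1}\|_{L^3(\Omega)}\|\sigma E\|_{L^6(\Omega)}\le C|\log h|^{1/3}\|E\|_{(1)}.$$
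Hence
$$\|\sigma^{1/2}E\|^2=\mathfrak a(w-I_hw,E)\le Ch|\log h|^{1/3}\|E\|_{(1)}^2\le C\varepsilon_h^2.$$
Moreover $|\gamma|\le C/\sigma$ by Lemma 2.4. Testing the equation of $\gamma$ with $\sigma\gamma$ gives $\|\gamma\|_{(1/2)}^2\le C|\log h|$. The $H^2$ estimate for $\sigma^{3/2}\gamma$ then gives $\|\sigma^{3/2}D^2\gamma\|\le C|\log h|^{1/2}$. Now (5.6) with $s=3/2$ proves the claim.

*Step 3. The pointwise estimates.* Since $\delta$ reproduces affine functions, $|z(x_0)-(\delta,z)|\le Ch^2\|z\|_{W^{2,\infty}(\Omega')}$. By Step 2, $|(E,v)|\le Ch\varepsilon_h\|\sigma^{-n/2}D^2z\|$. As $\int\sigma^{-n}\le C|\log h|$, (5.2) follows from (5.4).

For $n=2$, (5.3) is contained in (5.1). Let $n=3$ and $g=g(x_0,\cdot)$. By (5.4), the error at $x_0$ equals $(g-\gamma+E,v)$. It suffices to prove $\|\sigma^{1/2}(g-\gamma)\|\le C\varepsilon_h$.

Suppose that $w$ vanishes in $B_r(x_0)$, where $r\ge C_2h$ with $C_2$ large. By Lemma 2.4, $|Sw|\le Cr^{-1}\|w\|_{L^1(\Omega)}$ in $B_{cr}(x_0)$. The interior gradient estimate gives
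$$|(g-\gamma,w)|=|(Sw)(x_0)-(\delta,Sw)|\le Chr^{-2}\|w\|_{L^1(\Omega)}.$$
So $|g-\gamma|\le Ch|x-x_0|^{-2}$ outside $B_{C_2h}(x_0)$. Inside this ball, $|g-\gamma|\le C|x-x_0|^{-1}$. Integration gives the required bound. □

*Proof of Theorem 5.2.* By Theorem 3.1 and (5.2),
$$\sup_\omega\,\sup_K|(S_\omega-S_\omega^h)(\bar u+f_\omega)|\le C\varepsilon_h^2. \tag{5.7}$$
Outside $K$ we have $G(\bar u)\le b-\beta$. For small $h$, (5.1), (5.7) and (2.9) therefore give
$$G_h(\bar u)\le b+C\varepsilon_h^2,\qquad G_h(u_0)\le b-\beta/2\qquad\text{in }\bar\Omega.$$
So $(1-t)\bar u+tu_0$ is feasible for some $t\le C\varepsilon_h^2$. In particular $\bar u_h$ exists, is unique and is bounded in $L^2(\Omega)$. Since $|J-J_h|\le Ch^2$ on bounded sets,
$$J(\bar u_h)\le J(\bar u)+C\varepsilon_h^2. \tag{5.8}$$

Put $v=\bar u_h-\bar u$. The convexity of $\mathcal R$ and the nodal constraints imply $G_h(\bar u_h)\le I_hb\le b+Ch^2$ on $K$. The right hand side of (5.3) does not depend on $\omega$. Combining it with (2.2) and (5.7), we obtain, for $\xi\in K$,
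$$G(\bar u_h)(\xi)-b(\xi)\le C\varepsilon_h^2+C\varepsilon_h\Big(\int_\Omega N(|x-\xi|)v^2\,dx\Big)^{1/2}.$$
We integrate against $\bar\mu$. The Cauchy–Schwarz inequality, Fubini's theorem and the bound on $U^{\bar\mu}$ give
$$\int(G(\bar u_h)-b)\,d\bar\mu\le C\varepsilon_h^2+C\varepsilon_h\Big(\int_\Omega U^{\bar\mu}v^2dx\Big)^{1/2}\le C\varepsilon_h^2+C\varepsilon_h\|v\|.$$
The Lagrangian is strongly convex and minimal at $\bar u$. With (5.8), this yields
$$\frac\nu2\|v\|^2\le J(\bar u_h)-J(\bar u)+\int(G(\bar u_h)-b)\,d\bar\mu\le C\varepsilon_h^2+C\varepsilon_h\|v\|.$$
Young's inequality completes the proof. □

### 5.2. Piecewise constant controls and measurable coefficients

In case (W), first order convergence holds without any smoothness of the coefficients if only the control is discretized. Let $U_h$ consist of the functions that are constant on the intersections of $\Omega$ with the cubes of a grid of side $h$. Let $\Pi_h$ be the $L^2(\Omega)$ projection onto $U_h$.

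**Theorem 5.4.** *Under Assumptions 2.1, 2.2 and (W), the minimizer $u_h$ of $J$ over $U_h\cap U_{\rm ad}$ satisfies $\|\bar u-u_h\|\le Ch$ for all $h$ below a uniform threshold.*

*Proof.* Since $u_0\in U_h$, the proof of Theorem 2.5 applies to $u_h$, with the same $K$ and the bounds (2.8). It gives a multiplier $\mu_h$ and a subgradient $\psi_h\in\mathcal P(\mu_h)$ of $\int G(\cdot)\,d\mu_h$ at $u_h$, such that
$$\nu u_h+\Pi_h(\varphi_{u_h}+\psi_h)=0.$$
We have $(\psi_h,\bar u-u_h)\le\int(G(\bar u)-b)\,d\mu_h\le0$ and $J'(\bar u)(u_h-\bar u)\ge0$. Hence
$$\nu\|u_h-\bar u\|^2\le(\nu u_h+\varphi_{u_h}+\psi_h,\,u_h-\bar u)=\big((I-\Pi_h)(\varphi_{u_h}+\psi_h),\,u_h-\bar u\big).$$
Since $\|w-\Pi_hw\|\le Ch\|\nabla w\|$ on $H_0^1(\Omega)$, it remains to prove $\|\psi_h-\Pi_h\psi_h\|\le Ch$.

Let $x_0\in\operatorname{supp}\mu_h$. Lemma 3.3, with $p=\Pi_h\psi_h$ and $\kappa R=3h$, gives
$$\int_{B_h(x_0)}\psi_h\,dx\le\int_{B_{3h}(x_0)}\Pi_h\psi_h\,dx\le Ch^n.$$
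Write $N_h=\min\{N,N(h)\}$. By (2.6), $\int N_h(|x_0-\xi|)\,d\mu_h(\xi)\le C$, and therefore
$$\iint N_h(|\xi-\xi'|)\,d\mu_h(\xi)\,d\mu_h(\xi')\le C. \tag{5.9}$$

Take a sum $p$ of the form (2.5) with $\mu=\mu_h$. Split each Green's function as $\min\{g,t\}+(g-t)^+$ with $t=C_1N(h)$, and accordingly write $p=p_1+p_2$. By (3.1), (2.4) and (5.9), $\|\nabla p_1\|\le C$.

By (2.3), $(g-t)^+\le C_1(N(|\cdot-\xi|)-N(h))^+$. This function is supported in $B_h(\xi)$, and its squared norm is at most $Ch^{4-n}$. Using (5.9) again,
$$\|p_2\|^2\le Ch^{4-n}\,(\mu_h\otimes\mu_h)\{|\xi-\xi'|<2h\}\le\frac{Ch^{4-n}}{N(h)}\le Ch^2.$$
Thus $\|p-\Pi_hp\|\le Ch$, and the same bound holds for $\psi_h$ by closure. □
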